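# LIMIT THEORY AND DATA-DRIVEN ESTIMATION FOR A $k$-MONOTONE DENSITY AT THE ORIGIN

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Hampel's birds migration problem and its multiple-capture version, one needs the derivative of order $k-1$ at 0 of a $k$-monotone density $g_0$. For $k=2$ and $g_0''(0)>0$, Balabdaoui (2007) described the Least Squares estimator $\tilde g_n$ at distance $n^{-\alpha}$ from the origin, $\alpha<1/3$.

We extend this description to every $k\ge2$ and to all scales. Assuming only that $g_0$ is bounded and that its rescaled version converges to a suitable drift, we obtain Poisson and Brownian limits, and we prove that the limit processes exist and are unique. If $g_0^{(k-1)}(0)$ is finite and $t_n\to0$, then $\tilde g_n^{(j)}(t_n)$ is consistent for $g_0^{(j)}(0)$ exactly when $nt_n^{2j+1}\to\infty$. Suppose in addition that $|g_0^{(k-1)}-g_0^{(k-1)}(0)|$ is regularly varying at 0 with a positive index. Then the Maximum Likelihood estimator has the same Brownian limits at polynomially small distances. Moreover, a data-driven modification of $\tilde g_n$ estimates $g_0(0),\dots,g_0^{(k-1)}(0)$ at the optimal rates, without knowledge of the index and with no logarithmic loss.

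*Key words and phrases:* Adaptive estimation, Asymptotic distribution, Boundary effects, Hampel's birds problem, Invelope, $k$-monotone density, Spline projection.

## 1 Introduction

A migrating bird rests in a habitat for a random time with distribution function $\Psi$, and only the time between two of its captures is recorded. In the model of Hampel (1987), the recorded times have a convex nonincreasing density $g_0$. If one uses birds caught $k$ times, then $g_0$ is $k$-monotone: $(-1)^jg_0^{(j)}$ is nonnegative, nonincreasing and convex for $j\le k-2$. In that case
$$\Psi(t)=1-\frac{g_0^{(k-1)}(t)}{g_0^{(k-1)}(0)};\tag{1.1}$$
see Balabdaoui and Wellner (2007). The denominator is the delicate part, because shape-constrained estimators fail at the boundary.

At an interior point, Groeneboom, Jongbloed, and Wellner (2001a, b) found the limit distribution of the Least Squares and Maximum Likelihood estimators (LSE and MLE) for $k=2$. Deng, Han, and Sen (2023) derived pivotal statistics from it. For $k\ge3$, Balabdaoui and Wellner (2007) obtained the interior limit conditionally on a conjecture about Hermite interpolation, which they needed to control the gaps between knots.

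The behavior at the origin for $k=1$ was studied by Woodroofe and Sun (1993), Kulikov and Lopuhaä (2006) and Balabdaoui et al. (2011), and in regression by Babii and Kumar (2023). Ghosal and Sen (2017) proved boundary inconsistency in convex regression. Chen and Wellner (2016) constructed an invelope without drift on a compact interval.

The closest work is Balabdaoui (2007). Her Theorem 4.1 gives the limit of $(\tilde g_n(n^{-\alpha}),\tilde g_n'(n^{-\alpha}))$ for the convex LSE and $\alpha\in(0,1/3)$, when $g_0''$ is continuous and positive at 0. By (1.1), this assumption requires $\Psi$ to have a finite positive density at 0. It thus excludes all gamma and Weibull laws other than the exponential. In that paper the range $\alpha<1/5$ is argued heuristically, and the construction of the one-sided limit processes is outlined.

We prove the following for every $k\ge2$.

* If $g_0$ is bounded and its rescaled version converges to a suitable drift, the rescaled LSE converges as a process, with its derivatives and their pointwise moments (Theorem 4.1). When $|g_0^{(k)}(t)|\sim\kappa t^{\beta-1}$ with $\kappa,\beta>0$, this gives the limit at $n^{-\alpha}$ for all $\alpha>0$ (Corollary 4.1). The only exception is a countable set of values of $g_0(0)$, for the highest derivative at $\alpha=1$.
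* If $g_0^{(k-1)}(0)$ is finite, we find the exact range of distances that give consistency (Corollary 4.2).
* Under regular variation, the MLE has the same Brownian limits at polynomially small distances (Theorem 4.2). Under the same assumption, the distance can be chosen from the data with no loss in the rate (Theorem 4.3).

Our main tool is a local comparison inequality that needs no bound on the gaps between knots. It rests on the theorem of Shadrin (2001) on spline projections, in the form given by Passenbrunner and Shadrin (2014). The idea of passing from spline projections to a constrained estimator through piecewise linearity is due to Wang and Shen (2012) and Lebair and Shen (2015). The latter used Shadrin's theorem to get a sup-norm Lipschitz property for estimators with prescribed knots. We need a localized version for primitives, akin to the Marshall inequality proved for $k=2$ by Dümbgen, Rufibach, and Wellner (2007).

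Section 2 recalls the characterizations, and Section 3 establishes the comparison inequality. The limit theorems are stated in Section 4, discussed in Section 5 and proved in Section 6.

Throughout, $k\ge2$, values at 0 are right limits, and $\sigma^2=g_0(0)<\infty$. The letter $C$ denotes constants depending only on $k$.

## 2 Characterization of the estimators

For an open interval $U$, let $\mathcal C(U)$ be the cone of continuous functions $g$ such that $\mu_g=(-1)^kg^{(k)}$ is a nonnegative Radon measure. Such a function is of class $C^{k-2}$, and we take $g^{(k-1)}$ right-continuous. Its *knots* are the points of the support of $\mu_g$. We write $Ig(t)=\int_0^tg$, and $T_tg$ for the Taylor polynomial of degree $k-1$ at $t$. An integrable $k$-monotone function satisfies
$$g(s)=\int\frac{(y-s)_+^{k-1}}{(k-1)!}\,d\mu_g(y).\tag{2.1}$$
We put $G_0=Ig_0$, $\mu_0=\mu_{g_0}$ and
$$m(t)=\mu_0(0,t]=|g_0^{(k-1)}(t)-g_0^{(k-1)}(0)|\in[0,\infty].$$
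In Hampel's problem, $m$ is a multiple of $\Psi$.

Let $\mathbb G_n$ be the empirical distribution function of a sample from $g_0$. The LSE $\tilde g_n$ minimizes $\frac12\int g^2-\int g\,d\mathbb G_n$ over square integrable $k$-monotone functions. The MLE $\hat g_n$ maximizes $\int\log g\,d\mathbb G_n$ over $k$-monotone densities. Their primitives are $\tilde G_n$ and $\hat G_n$.

Balabdaoui and Wellner (2010) showed that both estimators exist, have the form (2.1) with finitely many knots, and are strongly consistent uniformly on $[c,\infty)$ for each $c>0$. They also showed that for all $t>0$
$$I^{k-1}(\tilde G_n-\mathbb G_n)(t)\ge0,\qquad \int_0^t\frac{k(t-s)^{k-1}}{t^k\,\hat g_n(s)}\,d\mathbb G_n(s)\le1,\tag{2.2}$$
with equality at the knots of the respective estimator. We give a name to the first property.

**Definition 2.1** Let $Y$ be càdlàg on $U$. A function $g\in\mathcal C(U)$ is a *fit* of $Y$ if, for some primitive $G$ of $g$, there is a $(k-1)$-fold primitive $D$ of $G-Y$ that is nonnegative and vanishes at the knots of $g$. We call $D$ the *slack*. The fit is *anchored* if $U$ has left endpoint 0, $Y(0+)=0$, $g$ is integrable at 0, $G=Ig$ and $D=I^{k-1}(G-Y)$.

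Thus $\tilde g_n$ is an anchored fit of $\mathbb G_n$, and $g_0$ is an anchored fit of $G_0$ with zero slack. Fits are preserved by changes of scale. They are also preserved when a polynomial of degree less than $k$ is added to $g$ and its primitive is added to $Y$.

We write $\operatorname{osc}_JY=\sup_JY-\inf_JY$. The oscillation of $Y$ over the part of its domain in $[x-r,x+r]$ is denoted by $\omega_Y(x,r)$.

**Lemma 2.1** *Let $g\in\mathcal C(U)$ have primitive $G$. For $\chi\in C_c^\infty(U)$, $[t-r,t+r]\subset U$ and $j<k$,*
$$\Big|\int\chi\,d\mu_g\Big|\le\operatorname{osc}_{\operatorname{supp}\chi}G\int|\chi^{(k+1)}|,\qquad |g^{(j)}(t)|\le Cr^{-j-1}\omega_G(t,r).\tag{2.3}$$
*The first bound also holds for differences of elements of $\mathcal C(U)$. A sequence in $\mathcal C(U)$ with locally bounded primitives has a subsequence converging to some $g\in\mathcal C(U)$ in the following sense. The derivatives of order at most $k-2$ converge locally uniformly, those of order $k-1$ converge at continuity points, and the measures converge vaguely.*

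**Proof.** The first bound follows by integration by parts. For the second, take $t=0$, $r=1$ and $G(0)=0$. The first bound controls $\mu_g[-\frac12,\frac12]$. On this interval, $G$ is a polynomial of degree at most $k$ plus a $(k+1)$-fold integral of $\pm\mu_g$, and all norms on such polynomials are equivalent. The last assertion follows from the theorems of Helly and Arzelà–Ascoli. $\square$

## 3 Local behavior of $\tilde g_n$

### 3.1 Spline projections

Let a compact interval $J$ be partitioned into consecutive intervals $J_i$. Let $S$ be the space of $C^{k-2}$ splines of degree less than $k$ on this partition, and $P_S$ the orthogonal projection of $L_2(J)$ onto $S$. By Lemma 2.1 of Passenbrunner and Shadrin (2014), the kernel of $P_S$ satisfies
$$|\mathcal K(u,z)|\le C\theta^{|i-j|}/|J_{ij}|,\qquad u\in J_i,\ z\in J_j.\tag{3.1}$$
Here $J_{ij}$ is the convex hull of $J_i\cup J_j$, and $\theta\in(0,1)$ depends only on $k$.

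**Lemma 3.1** *Let $A\subset J\cap[x-r,x+r]$ be an interval. Extend $s=P_S1_A$ by zero outside $J$, and let $\nu$ be its total variation measure. Then $\nu(\mathbb R)\le C$, and $\nu\{z:|z-x|\ge\rho\}\le Cr/\rho$ for $\rho>0$.*

**Proof.** The variation of a polynomial of degree less than $k$ over an interval is at most $2k$ times its sup-distance from any constant.

Suppose first that $A=J\cap(-\infty,y]$ with $y\in J_l$. By (3.1) and $P_S1=1$, we have $|s|\le C\theta^{j-l}$ on $J_j$ for $j\ge l$, and $|s-1|\le C\theta^{l-j}$ on $J_j$ for $j<l$. Summing over $j$ gives $\nu(\mathbb R)\le C$. A general $A$ is a difference of two such intervals.

For the second bound we may assume $\rho\ge2r$. If $z\in J_j$, $|z-x|\ge\rho$ and $J_i$ meets $A$, then $|J_{ij}|\ge\rho/2$. Hence
$$|s(z)|\le c_j:=\frac C\rho\sum_i\theta^{|i-j|}|A\cap J_i|,\qquad\text{and}\qquad\sum_jc_j\le Cr/\rho .$$
The set of such $z$ meets $J_j$ in at most two intervals. So $J_j$ contributes at most $Cc_j$, including any jump at an endpoint of $J$. $\square$

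Now fix a finite grid in the interior of $J=[a,a']$. Let $V$ be the corresponding spline space, and $K=\{h\in V:\mu_h\ge0\}$. For càdlàg $Y$, let $\Pi Y$ minimize
$$\tfrac12\int_Jh^2-\int_Jh\,dY\quad\text{over }h\in K,\qquad\text{where }\int_Jh\,dY=[hY]_a^{a'}-\int_JYh'.$$
Put $G=Y(a)+\int_a^\cdot\Pi Y$, and let $D$ be the $(k-1)$-fold integral of $G-Y$ from $a$. The derivative of the criterion at $\Pi Y$ in the direction $(\tau-\cdot)_+^{k-1}/(k-1)!$ equals $D(\tau)$. Therefore
$$D\ge0\text{ on the grid},\qquad D=0\text{ at the knots of }\Pi Y.\tag{3.2}$$

**Lemma 3.2** *If $\Delta$ is a primitive of $\Pi Y_1-\Pi Y_2$ and $[x-r,x+r]$ meets $J$, then*
$$\omega_\Delta(x,r)\le Cr\int_r^\infty\omega_{Y_1-Y_2}(x,\rho)\,\frac{d\rho}{\rho^2}.$$

**Proof.** Let $\xi_i\in V$ represent the functional $h\mapsto\int h\,dY_i$. Then $\Pi Y_i$ is the metric projection of $\xi_i$ on $K$. The metric projection of any $\xi$ equals $P_S\xi$, where $S$ is the spline space generated by the knots of that projection.

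Along the segment from $\xi_2$ to $\xi_1$, the metric projection is continuous and agrees at each point with one of finitely many affine maps. It is therefore piecewise affine. It follows that $\Pi Y_1-\Pi Y_2$ is a convex combination of functions $P_S(\xi_1-\xi_2)$.

Let $Y=Y_1-Y_2$, and let $A$ and $s$ be as in Lemma 3.1. For $z_0\in A$,
$$\Big|\int_AP_S(\xi_1-\xi_2)\Big|=\Big|\int_Js\,dY\Big|=\Big|\int(Y-Y(z_0))\,ds\Big|\le C\sum_{i\ge0}2^{-i}\omega_Y(x,2^ir).$$
The last step applies Lemma 3.1 on dyadic shells. The sum is at most $2r\int_r^\infty\omega_Y(x,\rho)\rho^{-2}d\rho$. $\square$

### 3.2 The role of the comparison inequality

**Proposition 3.1** *For $i=1,2$, let $g_i$ be a fit of $Y_i$ on $U$, with primitive $G_i$ and slack $D_i$. Put $v=D_1-D_2$. Assume that either*

(a) *$[x-R,x+R]\subset U$, or*

(b) *the fits are anchored, $0\le x\le R$ and $(0,x+R]\subset U$.*

*Then, for $0<r\le R/2$,*
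$$\omega_{G_1-G_2}(x,r)\le Cr\int_r^\infty\omega_{Y_1-Y_2}(x,\rho\wedge R)\frac{d\rho}{\rho^2}+\frac{Cr}{R}\,M,\tag{3.3}$$
*where $M=\max_{j<k}R^{j-k+1}\sup\{|v^{(j)}(z)|:z\in U,\ R/2\le|z-x|\le R\}$.*

**Proof.** Take a smooth $\eta\ge0$ with $\eta=1$ for $|z-x|\le R/2$, $\eta=0$ for $|z-x|\ge3R/4$, and $|\eta^{(j)}|\le CR^{-j}$ for $j<k$.

In case (a), let $J=[x-R,x+R]$ and $Y_i^*=G_i-(\eta D_i)^{(k-1)}$. For any grid and any $h\in K$, integration by parts gives
$$\tfrac12\int_Jh^2-\int_Jh\,dY_i^*+\tfrac12\int_Jg_i^2=\tfrac12\int_J(h-g_i)^2+\int\eta D_i\,d\mu_h .$$
Both terms on the right are nonnegative. Choose $h$ by moving the mass of $\mu_{g_i}$ to the nearest grid points. As the mesh tends to 0, the first term tends to 0, and the second tends to $\int\eta D_i\,d\mu_{g_i}=0$. Hence $\Pi Y_i^*\to g_i$ in $L_2(J)$.

Lemma 3.2 therefore bounds $\omega_{G_1-G_2}(x,r)$ in terms of
$$Y_1^*-Y_2^*=Y_1-Y_2+((1-\eta)v)^{(k-1)}.$$
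The last term vanishes for $|z-x|<R/2$ and is at most $CM$ in absolute value on $J$. This gives (3.3).

In case (b), let $J=[\epsilon,x+R]$ and replace $\eta$ by $\eta\,\eta_1(\cdot/\epsilon)$. Here $\eta_1\geq0$ is smooth, equals 0 on $[0,2]$ and equals 1 on $[3,\infty)$. Anchoring gives $|v^{(j)}(z)|\le z^{k-1-j}\sup_{(0,z]}|v^{(k-1)}|$. So the additional term in $Y_1^*-Y_2^*$ is at most $C\sup_{(0,3\epsilon]}|v^{(k-1)}|$. This tends to 0 as $\epsilon\to0$. $\square$

To bound $M$ we use the following fact. Let $J$ have length at most $2R$, and suppose that a slack $D$ has $k$ zeros in $J$, or that it is anchored and $J$ starts at 0. Then
$$\max_{j<k}R^{j-k+1}\sup_J|D^{(j)}|\le C\sup_J|D^{(k-1)}|\le C\operatorname{osc}_J(G-Y).\tag{3.4}$$
This is clear in the anchored case. In the other case, Rolle's theorem shows that each $D^{(j)}$ with $j\le k-2$ vanishes in $J$, and that $D^{(k-1)}$ has mean zero over some subinterval.

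Apply (3.3) to $\tilde g_n$ and $g_0$ and let $R\to\infty$. Since $\tilde G_n-\mathbb G_n$ is bounded, so is $M$. Thus, for all $x\ge0$ and $r>0$,
$$\omega_{\tilde G_n-G_0}(x,r)\le Cr\int_r^\infty\omega_{\mathbb G_n-G_0}(x,\rho)\,\frac{d\rho}{\rho^2}.\tag{3.5}$$

The window $[x-r,x+r]$ has probability $\pi\le2\sigma^2r$. Condition on the number $N'$ of observations in it. Then $n\,\omega_{\mathbb G_n-G_0}(x,r)$ is at most $|N'-n\pi|$ plus $2N'$ times the Kolmogorov statistic of a uniform sample of size $N'$. The Dvoretzky–Kiefer–Wolfowitz and Rosenthal inequalities give, for $p\ge2$,
$$E\,\omega_{\mathbb G_n-G_0}^2(x,r)\le C\sigma^2r/n,\qquad \big(E\,\omega_{\mathbb G_n-G_0}^p(x,r)\big)^{1/p}\le C_p\big(\sigma\sqrt{r/n}+1/n\big).\tag{3.6}$$
By (3.5) and Minkowski's inequality, both bounds also hold for $\tilde G_n-G_0$.

It is convenient to set
$$\|Y\|=\sup_{r>0}\frac{\omega_Y(0,r)}{\phi(r)},\qquad\phi(r)=r^{1/4}+r^{3/4}.$$
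We have $r\int_r^\infty\phi(\rho)\rho^{-2}d\rho\le4\phi(r)$. Summing over dyadic $r$ shows that
$$E\,\omega_Y^2(0,r)\le Cr\ \text{ for all }r\quad\Longrightarrow\quad E\|Y\|^2\le C.\tag{3.7}$$

## 4 Consistency at 0 and limiting distributions

Let $W$ be standard Brownian motion, two-sided when needed. Let $N$ be a unit-rate Poisson process, and $f_*(t)=(-t)^k/k!$.

**Proposition 4.1** *Let either $U=(0,\infty)$ and $f\in\mathcal C(U)$ be integrable at 0, or $U=\mathbb R$ and $f=f_*$. Let $Z$ be càdlàg on the closure of $U$, with $Z(0)=0$ and $\|Z\|<\infty$.*

1. *The function $If+Z$ has exactly one fit $\gamma$, anchored if $U=(0,\infty)$, such that $I(\gamma-f)(t)=o(|t|)$ at infinity.*
2. *If $Z=W$, each fixed $t\in U$ is almost surely a continuity point of $\gamma^{(k-1)}$.*
3. *If $f=0$ and $Z(t)$ is $W(t)$ or $N(t)-t$, then almost surely $(-1)^j\gamma^{(j)}>0$ on $(0,\infty)$ for all $j<k$.*

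We write $\gamma_f$ for the one-sided fit with $Z=W$, and $\gamma_*$ for the two-sided one. We write $\gamma_P$ for the one-sided fit with $f=0$ and $Z(t)=N(t)-t$.

The process $I^k\gamma_f$ is the invelope of $I^{k-1}(If+W)$. For $k=2$, the choices $f=0$ and $f=12t^2$ give the processes $H_0$ and $H_+$ of Balabdaoui (2007). Side conditions like those in part 1 are needed on the half-line: $c(1+t^2)$ majorizes $IW$ for large $c$ and has no knots.

Let $x_n\ge0$ and $h_n>0$ tend to 0, and let $p_n$ be polynomials of degree less than $k$. Define
$$f_n(t)=\frac{\sqrt{nh_n}}{\sigma}(g_0-p_n)(x_n+h_nt),\qquad\tilde\gamma_n(t)=\frac{\sqrt{nh_n}}{\sigma}(\tilde g_n-p_n)(x_n+h_nt).$$
Define $\hat\gamma_n$ in the same way from the MLE. The symbol $\Rightarrow$ means weak convergence of the derivatives of order at most $k-2$, locally uniformly on $U$, jointly with the derivative of order $k-1$ at any finite set of points of $U$.

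**Theorem 4.1** *Let $k\ge2$, and let $g_0$ be a bounded $k$-monotone density.*

1. *If $x_n=0$, $h_n=1/(n\sigma^2)$ and $p_n=\sigma^2$, then $\tilde\gamma_n\Rightarrow\gamma_P$. For the derivative of order $k-1$, the points must avoid a fixed countable set. Moreover, $\tilde\gamma_n^{(j)}(u_n)\to_d\gamma_P^{(j)}(0)$, jointly in $j<k$, whenever $0\le u_n\to0$.*
2. *If $x_n=0$, $nh_n\to\infty$ and $f_n\to f$ in $L_1[0,T]$ for every $T$, then $\tilde\gamma_n\Rightarrow\gamma_f$.*
3. *If $x_n/h_n\to\infty$, $nh_n\to\infty$ and $f_n\to f_*$ in $L_1[-T,T]$ for every $T$, then $\tilde\gamma_n\Rightarrow\gamma_*$.*

*In each case, all moments of $\tilde\gamma_n^{(j)}(t)$ converge, for $j<k$ and $t\in U$, with the same exception in part 1.*

In part 2, $f$ belongs to $\mathcal C(0,\infty)$ by Lemma 2.1. For the MLE we use the following condition.

**(R)** The function $m$ is finite and regularly varying at 0 with index $\beta\in(0,\infty)$.

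Under (R) we put $\alpha^*=1/(2k+2\beta-1)$.

**Theorem 4.2** *Assume (R), and that $x_n+h_n=O(n^{-\alpha})$ for some $\alpha>0$. Then in parts 2 and 3 of Theorem 4.1, $(\tilde\gamma_n,\hat\gamma_n)\Rightarrow(\gamma,\gamma)$, where $\gamma$ is the limit given there.*

**Corollary 4.1** *Suppose that near 0 the measure $\mu_0$ has a density asymptotic to $\kappa t^{\beta-1}$, with $\kappa,\beta>0$. Let $t_n=n^{-\alpha}$ and $e_{n,j}=\tilde g_n^{(j)}(t_n)-g_0^{(j)}(t_n)$. The following hold jointly in $j<k$.*

1. *If $\alpha>1$, then $n^{-j}\sigma^{-2j-2}e_{n,j}\to_d\gamma_P^{(j)}(0)$. If $\alpha=1$, the limit is $\gamma_P^{(j)}(\sigma^2)$, where for $j=k-1$ we exclude the countable set of Theorem 4.1.*
2. *If $\alpha^*<\alpha<1$, then $\sigma^{-1}(nt_n^{2j+1})^{1/2}e_{n,j}\to_d\gamma_0^{(j)}(1)$.*
3. *If $\alpha=\alpha^*$, the same quantity converges to $\gamma_f^{(j)}(1)-f^{(j)}(1)$, where $f=(-1)^k(\kappa/\sigma)I^k(t^{\beta-1})$.*
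4. *If $0<\alpha<\alpha^*$, then $\sigma^{-1}(nh_n^{2j+1})^{1/2}e_{n,j}\to_d\gamma_*^{(j)}(0)$, where $h_n^{2k+1}=\sigma^2/(n\kappa^2t_n^{2\beta-2})$.*

*Parts 2–4 also hold for the MLE.*

**Proof.** Part 1 follows from Theorem 4.1(1), since the derivatives $g_0^{(j)}$ are bounded.

For parts 2 and 3, take $x_n=0$, $h_n=t_n$ and $p_n=T_0g_0$. Then $\mu_{f_n}$ has density $(\kappa/\sigma+o(1))\,n^{(1-\alpha/\alpha^*)/2}t^{\beta-1}$, uniformly on bounded sets.

For part 4, take $x_n=t_n$ and $p_n=T_{t_n}g_0$. Then $h_n/t_n\to0$, $nh_n\to\infty$, and the density of $\mu_{f_n}$ tends to 1 locally uniformly. In each case the derivatives of $f_n$ of order less than $k$ vanish at 0, so they converge by integration. $\square$

The case $k=2$, $\beta=1$, $\alpha<1/3$ is the range covered by Theorem 4.1 of Balabdaoui (2007).

**Corollary 4.2** *Suppose that $g_0^{(k-1)}(0)$ is finite, and let $j<k$. For all $n$ and $t>0$,*
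$$E\big|(T_t\tilde g_n)^{(j)}(0)-g_0^{(j)}(0)\big|^2\le C\Big\{\frac{\sigma^2}{nt^{2j+1}}+t^{2(k-1-j)}m(2t)^2\Big\}.\tag{4.1}$$
*If $t_n\to0$, then $\tilde g_n^{(j)}(t_n)\to_pg_0^{(j)}(0)$ if and only if $nt_n^{2j+1}\to\infty$.*

**Proof.** Let $p=T_0g_0$, so that $|g_0-p|(s)\le s^{k-1}m(s)$. Apply (2.3) to $\tilde g_n-p$ with $r=t/2$, and use (3.6) for $\tilde G_n-G_0$. This bounds $E|(\tilde g_n-p)^{(j)}(t)|^2$ by the right side of (4.1). Expanding $T_t(\tilde g_n-p)$ gives (4.1) itself, and the "if" part follows from $m(0+)=0$.

Conversely, suppose that $t_n\le t_n':=cn^{-1/(2j+1)}$ along a subsequence. By monotonicity, $(-1)^j\tilde g_n^{(j)}(t_n)\ge(-1)^j\tilde g_n^{(j)}(t_n')$. For $j\ge1$, Theorem 4.1(2) applies with $h_n=t_n'$, $p_n=p$ and $f=0$, because $nh_n^{2k-1}$ is bounded. For $j=0$, Theorem 4.1(1) applies. In both cases $(-1)^j(\tilde g_n^{(j)}(t_n')-g_0^{(j)}(0))$ converges in distribution to a strictly positive variable, by Proposition 4.1(3). $\square$

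Under (R), the two terms of (4.1) balance at a distance $b_n$ satisfying
$$nb_n^{2k-1}m(b_n)^2\to\sigma^2,\qquad\text{so that }b_n=n^{-\alpha^*+o(1)}.$$
This distance depends on the unknown function $m$. To estimate it, let $\delta_n=1/\log n$, $\hat\sigma_n^2=\tilde g_n(\delta_n)$ and $\tilde\mu_n=\mu_{\tilde g_n}$. Define $\hat b_n$ by
$$\hat b_n^{\,k-1/2}=\int_0^{\delta_n}\frac{t^{k-3/2}\,dt}{1+\hat\sigma_n^{-1}\sqrt n\,t^{k-1/2}\,\tilde\mu_n(t,2t]},$$
with $\hat b_n=\delta_n$ if $\hat\sigma_n=0$. Comparing estimates at neighboring scales goes back to Lepski (1990), and two-sided conditions on the bias were used by Picard and Tribouley (2000). Our *modified LSE* discards the knots near the origin:
$$\bar g_n(s)=\int\frac{(y-s)_+^{k-1}}{(k-1)!}\min\{1,(y/\hat b_n-1)_+\}\,d\tilde\mu_n(y).$$
It is $k$-monotone, and it equals $\tilde g_n$ on $[2\hat b_n,\infty)$.

**Theorem 4.3** *Assume (R). Let $\gamma=\gamma_f$ with $f=(-1)^kI^{k-1}(t^\beta)$, and define $\Theta$ by*
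$$\Theta^{k-1/2}=\int_0^\infty\frac{u^{k-3/2}\,du}{1+u^{k-1/2}\mu_\gamma(u,2u]}.$$
*Then $0<\Theta<\infty$ almost surely and, jointly in $j<k$,*
$$\frac{\hat b_n}{b_n}\to_d\Theta,\qquad\frac{(nb_n^{2j+1})^{1/2}}{\sigma}\big(\bar g_n^{(j)}(0)-g_0^{(j)}(0)\big)\to_d\int_1^2(T_{u\Theta}\gamma)^{(j)}(0)\,du .$$
*These rates are optimal in the following sense. There are $k$-monotone densities $g_{1,n}$ with $\mu_{g_{1,n}}(0,t]\le2m(t)$ for all $t$, such that no estimator of the $j$th derivative at 0 has error $o_p((nb_n^{2j+1})^{-1/2})$ under both $g_0$ and $g_{1,n}$.*

## 5 Conclusions and some open questions

For Hampel's problem, (4.1) shows that the denominator of (1.1) can be estimated consistently with no smoothness assumption on $\Psi$. If $\Psi(t)\sim ct^\beta$ at 0, as for the gamma and Weibull laws, then $\bar g_n^{(k-1)}(0)$ converges at the rate $n^{-\beta/(2k+2\beta-1)}$, although $c$ and $\beta$ are unknown.

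Under (R), replacing $\sigma$ and $b_n$ by $\hat\sigma_n$ and $\hat b_n$ in the normalization of Theorem 4.3 gives a limit law that depends only on $k$ and $\beta$. Are its quantiles bounded uniformly in $\beta$ over a useful range? A positive answer would yield confidence intervals that do not require $\beta$.

We have not treated the MLE at the scale $1/n$, nor the behavior of $\hat b_n$ when (R) fails. We also do not know whether the countable set in Theorem 4.1(1) is empty.

## 6 Proofs

### 6.1 Existence and uniqueness of the invelopes

Let $U$, $f$ and $Z$ be as in Proposition 4.1, and put $F=If$. When $U=(0,\infty)$, all fits in this subsection are anchored.

**Lemma 6.1** *Let $g_n$ be fits of $Y_n$ on intervals that eventually contain every compact subset of $U$. The slack $D_n$ need only be nonnegative on a grid whose mesh tends to 0. Suppose that $Y_n\to F+Z$ in $L_1$ on bounded sets. Suppose also that $\sup_n\|Ig_n-F_n\|<\infty$, where $F_n(0)=0$ and $F_n\to F$ uniformly on bounded sets.*

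*Then every subsequence has a further subsequence converging, in the sense of Lemma 2.1, to a fit $\gamma$ of $F+Z$ with $\|I\gamma-F\|<\infty$.*

**Proof.** By Lemma 2.1, we may assume that $g_n\to\gamma$ and $Ig_n\to\Gamma$, where $\Gamma'=\gamma$. The convergence of $Ig_n$ is bounded on bounded sets, and $\|\Gamma-F\|<\infty$. By vague convergence, each knot of $\gamma$ is a limit of knots of $g_n$.

Let $U=(0,\infty)$. Then $\Gamma(0+)=0$ and $\gamma\ge T_1\gamma$ on $(0,1]$. So $\gamma$ is integrable at 0 and $\Gamma=I\gamma$. The slacks $D_n=I^{k-1}(Ig_n-Y_n)$ converge locally uniformly to $I^{k-1}(\Gamma-F-Z)$.

Let $U=\mathbb R$. Then $\gamma$ has infinitely many knots. Otherwise $\Gamma$ would be a polynomial of degree at most $k$ on a half-line, whereas $F$ has degree $k+1$. We can write $D_n=I^{k-1}(Ig_n-Y_n)+q_n$, with $q_n$ a polynomial of degree less than $k$. Since $D_n$ vanishes at $k$ points that have distinct limits, $q_n$ converges. Hence $D_n$ converges locally uniformly.

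In both cases the limit of $D_n$ is nonnegative and vanishes at the knots of $\gamma$, so it is a slack for $\gamma$. $\square$

**Proof of Proposition 4.1.**

*Uniqueness.* Let $\gamma_1,\gamma_2$ be two solutions, and apply (3.3) with $x=0$ and $Y_1=Y_2$. In the two-sided case, each $\gamma_i$ has infinitely many knots, as just seen. In both cases (3.4) therefore gives, for large $R$,
$$M\le C\sum_{i=1,2}\omega_{I\gamma_i-F-Z}(0,R)=o(R).$$
Letting $R\to\infty$ yields $\gamma_1=\gamma_2$.

*Existence.* On $J=[0,l]$, or $J=[-l,l]$, choose a grid of mesh at most $1/l$ and $f_l\in K$ with $\int_J|f_l-f|\le1/l$. This is done by moving the mass of $\mu_f$ to a sufficiently fine grid. In the one-sided case, first replace $f$ on $(0,\epsilon]$ by $T_\epsilon f$. The error of this replacement decreases to 0 in $L_1$ as $\epsilon\downarrow0$.

Put $g_l=\Pi(If_l+Z)$. Since $\Pi(If_l)=f_l$, Lemma 3.2 gives $\|Ig_l-If_l\|\le C\|Z\|$. By (3.2), Lemma 6.1 applies and produces a solution $\gamma$. By uniqueness, the whole sequence $g_l$ converges to $\gamma$.

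It follows that $\gamma$ is a measurable function of $Z$. Also, metric projections are contractions, so Fatou's lemma gives
$$\int(\gamma_1-\gamma_2)^2\le\int\psi^2\qquad\text{whenever }Z_1-Z_2=I\psi,\ \psi\in L_2.\tag{6.1}$$

*Part 2.* Let $U=(0,\infty)$, and put $\psi(s)=(t-s)^{k-2}1\{s<t\}/(k-2)!$. Write $W=W^\perp+\zeta I\psi$, where $\zeta=\int\psi\,dW/\int\psi^2$ is Gaussian and independent of $W^\perp$.

Fix $W^\perp$. Suppose that $t$ is a knot for two values of $\zeta$, with difference $c\ne0$. Both slacks are $C^1$ and attain their minimum at $t$. Hence
$$0=D_1'(t)-D_2'(t)=\int\psi\,(\gamma_1-\gamma_2-c\psi).$$
Together with (6.1), this forces equality in the Cauchy–Schwarz inequality, so $\gamma_1-\gamma_2=c\psi$. This is impossible, because $\gamma_1-\gamma_2$ is $C^{k-2}$ and $\psi$ is not. Thus at most one value of $\zeta$ makes $t$ a knot, and Fubini's theorem completes the argument.

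Let $U=\mathbb R$. The function $f_*(t+\cdot)-f_*$ is a polynomial of degree less than $k$, so uniqueness implies that $\mu_{\gamma_*}$ is stationary. A random Radon measure has at most countably many fixed atoms. A stationary one therefore has none.

*Part 3.* By (2.3), $\gamma^{(j)}(t)\to0$ as $t\to\infty$ for all $j<k$. Hence $\gamma$ has the form (2.1), and it suffices to show that its knots are unbounded.

If they were bounded, $I\gamma$ would be bounded, and $D\ge0$ would give $\limsup_t I^{k-1}Z(t)/t^{k-1}<\infty$. However, $I^{k-1}Z(t)/t^{k-1/2}$ converges in distribution to a nondegenerate centered normal variable. So the limsup is infinite with probability at least $1/2$. By Kolmogorov's zero-one law, it is infinite almost surely. $\square$

### 6.2 Proof of Theorem 4.1

Put $F_n=If_n$ and
$$Z_n(t)=\sigma^{-1}\sqrt{n/h_n}\,\big\{(\mathbb G_n-G_0)(x_n+h_nt)-(\mathbb G_n-G_0)(x_n)\big\}.$$
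Then $\tilde\gamma_n$ is a fit of $F_n+Z_n$, anchored when $x_n=0$. In part 1, $f_n\to0$ uniformly on bounded sets. By (3.5)–(3.7),
$$\|I\tilde\gamma_n-F_n\|\le C\|Z_n\|,\qquad E\|Z_n\|^2\le C.\tag{6.2}$$

Since $g_0$ is continuous at 0, the local empirical process $Z_n$ converges weakly in the Skorohod topology. Its limit $Z$ is $N(t)-t$ in part 1 and $W$ in parts 2 and 3 (see Shorack and Wellner (1986)).

Every subsequence has a further subsequence along which $(Z_n,\|Z_n\|)$ converges in distribution. By Skorohod's representation theorem, we may assume that it converges almost surely. Note that $Z_n$ determines $\mathbb G_n$, and hence $\tilde\gamma_n$.

Lemma 6.1 and uniqueness now show that $\tilde\gamma_n$ converges almost surely, in the sense of Lemma 2.1, to the asserted limit. In parts 2 and 3, Proposition 4.1(2) gives convergence of $\tilde\gamma_n^{(k-1)}$ at fixed points. In part 1, we exclude the countably many fixed atoms of $\mu_{\gamma_P}$.

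Up to the smallest observation, the slack of $\tilde g_n$ equals $I^k\tilde g_n>0$, so there is no knot in this range. In part 1, the rescaled smallest observation converges to the first point of $N$, which is positive. Thus $\tilde\gamma_n$ is eventually a polynomial of degree less than $k$ on a fixed neighborhood of 0. Its coefficients converge, which proves the assertion about $u_n$.

Finally, (2.3) bounds $|\tilde\gamma_n^{(j)}(t)|$ by a constant times $\omega_{F_n}(0,T)+\omega_{I\tilde\gamma_n-F_n}(0,T)$ for some fixed $T$. By (3.6) for $\tilde G_n-G_0$, this is bounded in every $L_p$. The moments therefore converge. $\square$

### 6.3 Proof of Theorem 4.2

Put $\mathcal E(t)=\sigma^2\{t-\int_0^t\hat g_n^{-1}d\mathbb G_n\}$. By (2.2), $\hat g_n$ is an anchored fit of $\hat Y=\hat G_n-\mathcal E$, with slack $I^{k-1}\mathcal E$. Where $\hat g_n>0$,
$$(\hat Y-\mathbb G_n)(t)=\int_0^t\Big(1-\frac{\sigma^2}{\hat g_n}\Big)\,d(\hat G_n-\mathbb G_n).\tag{6.3}$$
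We show that this term is negligible. By consistency and Scheffé's lemma, $\hat G_n\to G_0$ uniformly.

**A. The MLE near 0.** Let $\Lambda_n=\sup_t\mathbb G_n(t)/t$. This is $O_p(1)$ by Daniels' theorem (Shorack and Wellner (1986)). If $\tau$ is the first knot, (2.1) gives $\hat g_n(s)\ge\hat g_n(0)(1-s/\tau)^{k-1}$ on $[0,\tau]$. Equality in (2.2) at $\tau$ then yields
$$\hat g_n(0)\le k\Lambda_n,$$
as in Gao and Wellner (2009).

Let $s_n=(nh_n)^{1/4}/n$. We claim that $\hat g_n(s_n)\to_p\sigma^2$. Now let $\tau$ be the first knot in $[s_n,\infty)$. By (R), the knots of $g_0$ accumulate at 0. Consistency therefore gives $\tau\to_p0$ and $\hat g_n(\tau)\ge\sigma^2-o_p(1)$. Equality in (2.2) reads
$$\int_0^1(1-u)^{k-1}\Big(1-\frac{g_0(\tau u)}{\hat g_n(\tau u)}\Big)du=\frac1\tau\int_0^\tau\frac{(1-s/\tau)^{k-1}}{\hat g_n(s)}\,d(\mathbb G_n-G_0)(s).$$
Integration by parts bounds the right side by $C\,\omega_{\mathbb G_n-G_0}(0,\tau)/(\tau\hat g_n(\tau))$. This is $O_p((ns_n)^{-1/2})$, by (3.6) and (3.7) at the scale $s_n$.

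So the nonincreasing function $u\mapsto1-\sigma^2/\hat g_n(\tau u)$ is at least $-o_p(1)$ on $[0,1]$, and its weighted integral is $o_p(1)$. It follows that $\hat g_n\to_p\sigma^2$ uniformly on $[\tau/2,\tau]$. Either $s_n$ lies in this interval, or $\hat g_n$ is a polynomial of degree less than $k$ on $[s_n,\tau]$. The claim follows in both cases.

Put $\epsilon(\delta)=\sup_{[s_n,\delta]}|1-\sigma^2/\hat g_n|$. By monotonicity and the claim, $\epsilon(\delta)\to_p\sigma^2/g_0(\delta)-1$ for small fixed $\delta$. This limit tends to 0 with $\delta$.

Suppose that $\epsilon(\delta)\le1$, and let $J\subset[0,\delta]$ be an interval. In (6.3), integrate by parts on $J\setminus[0,s_n]$, and bound the total variation on $J\cap[0,s_n]$. This gives
$$\operatorname{osc}_J(\hat Y-\mathbb G_n)\le C\epsilon(\delta)\operatorname{osc}_J(\hat G_n-\mathbb G_n)+C\Lambda_n\min(s_n,\sup J)\,1\{\inf J<s_n\}.\tag{6.4}$$

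**B. A contraction between scales.** Put
$$A(r)=\omega_{\hat G_n-G_0}(0,r),\qquad B(r)=\omega_{\mathbb G_n-G_0}(0,r)+\Lambda_ns_n .$$
Let $\lambda\in(0,1)$. We claim that for all small $\delta$ there is $\vartheta>0$ such that, with probability tending to one, for all $r\le\delta/4$,
$$A(4r)\le\vartheta r^km(r)\quad\Longrightarrow\quad A(r)\le CB(4r)+\lambda A(4r).\tag{6.5}$$

By (6.4) and the identity $\mathcal E=(\hat G_n-G_0)-(\hat Y-G_0)$,
$$\omega_{\hat Y-G_0}(0,4r)\le CB(4r)+C\epsilon(\delta)A(4r),\qquad\sup_{[0,4r]}|\mathcal E|\le C\{A(4r)+B(4r)\}.\tag{6.6}$$

Divide $[r,2r]$ into $L$ equal windows, and each window into $k$ equal cells. By (R), if $\delta$ is small, the middle third of each cell has $\mu_0$-mass at least $c\,m(r)$, where $c>0$ depends on $k$, $L$ and $\beta$. Apply the first bound in (2.3) to $\hat g_n-g_0$, with a bump function supported inside the cell. If $\vartheta$ is small enough, the premise of (6.5) then forces a knot of $\hat g_n$ inside every cell.

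So the slack has $k$ zeros in each window $J$. By (3.4),
$$\sup_J|\mathcal E|\le C\operatorname{osc}_J(\hat G_n-G_0)+C\omega_{\hat Y-G_0}(0,4r).$$
Apply Proposition 3.1(b) to $\hat g_n$ and $g_0$ at the midpoint of $J$, with $R=2r$. This gives
$$\operatorname{osc}_J(\hat G_n-G_0)\le C\omega_{\hat Y-G_0}(0,4r)+CL^{-1}\sup_{[0,4r]}|\mathcal E|.$$
Apply it once more with $x=0$ and $R=2r$, using (3.4) on $[r,2r]$:
$$A(r)\le C\omega_{\hat Y-G_0}(0,4r)+C\sup_{[r,2r]}|\mathcal E|.$$
Combining these bounds with (6.6) yields $A(r)\le CB(4r)+C(\epsilon(\delta)+L^{-1})A(4r)$. Taking $L$ large and then $\delta$ small proves (6.5).

**C. Iteration.** Fix $0<\alpha'<\min(\alpha,\alpha^*)$. Take $\lambda=4^{-q}$ with $q\ge\max(k+\beta+2,1/\alpha')$. Let $R_n$ be the smallest of the numbers $4^{-i}\delta$ that is at least $n^{-\alpha'}$. By (3.6) and (3.7), uniformly in $r\ge R_n$,
$$B(r)=O_p(1)\sqrt{R_n/n}\,(r/R_n)^{3/4}.$$
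Since $\alpha'<\alpha^*$, it follows that $B(4r)=o_p(r^km(r))$, uniformly in $R_n\le r\le\delta$.

For small $\delta$, (R) gives $\lambda r^km(r)\le\frac14(r/4)^km(r/4)$. Hence, with probability tending to one, the premise of (6.5) at any $r\in[R_n,\delta/4]$ implies the premise at $r/4$. It holds at $r=\delta/4$ by consistency. Iterating (6.5), we obtain
$$A(R_n)\le C\sum_{i\ge0}\lambda^iB(4^{i+1}R_n)+(R_n/\delta)^qA(\delta)=O_p\big(\sqrt{R_n/n}\big).\tag{6.7}$$
By (6.6), $\sup_{[0,R_n]}|\mathcal E|$ is of the same order.

**D. Localization.** Let $R=R_n/2$, so that $x_n+h_n=o(R)$. Restrict all rescaled functions, and their norms, to $|t|<R/h_n$. Then $\hat\gamma_n$ is a fit of $F_n+Z_n+Q_n$, where $Q_n$ is the rescaled increment of (6.3).

Use Proposition 3.1(b) at $x_n$ for radii up to $R/2$, and (6.7) for larger radii. Since $u(R/h_n)^{-1/2}\le\phi(u)$ for $u\le R/h_n$, we get
$$\|I\hat\gamma_n-F_n\|\le C\|Z_n\|+C\|Q_n\|+O_p(1).$$

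For $J=[x_n-uh_n,x_n+uh_n]\cap[0,\infty)$ and large $n$, the last term of (6.4) is at most $C\Lambda_n\min(s_n,uh_n)$. This holds both when $x_n=0$ and when $x_n/h_n\to\infty$. After rescaling, the term is at most $C\sigma^{-1}\Lambda_n(nh_n)^{-1/16}u^{1/4}$. Also $\epsilon(R_n)=o_p(1)$. Therefore
$$\|Q_n\|\le o_p(1)\big(\|I\hat\gamma_n-F_n\|+\|Z_n\|\big)+o_p(1).$$

The norm $\|I\hat\gamma_n-F_n\|$ is finite, because $\hat G_n-G_0$ is Lipschitz. The last two displays thus give $\|I\hat\gamma_n-F_n\|=O_p(1)$ and $\|Q_n\|=o_p(1)$. Include these two variables in the Skorohod representation of Section 6.2. Lemma 6.1 and uniqueness then show that $\hat\gamma_n$ and $\tilde\gamma_n$ have the same limit. $\square$

### 6.4 Proof of Theorem 4.3

Take $x_n=0$, $h_n=b_n$ and $p_n=T_0g_0$. By (R),
$$\mu_{f_n}(0,t]=(1+o(1))\frac{m(b_nt)}{m(b_n)}\to t^\beta,$$
so Theorem 4.1(2) applies with the stated $f$. By Corollary 4.2, $\hat\sigma_n\to_p\sigma$. As in Section 6.2, we may assume along subsequences that, almost surely, $\tilde\gamma_n\to\gamma$, $\hat\sigma_n\to\sigma$ and $\sup_n\|Z_n\|<\infty$.

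A change of variables gives
$$\Big(\frac{\hat b_n}{b_n}\Big)^{k-1/2}=\int_0^{\delta_n/b_n}\frac{u^{k-3/2}\,du}{1+(\sigma/\hat\sigma_n)\,u^{k-1/2}\mu_{\tilde\gamma_n}(u,2u]}.\tag{6.8}$$
Here $\delta_n/b_n\to\infty$. The integrand converges for almost every $u$, and it is at most $u^{k-3/2}$.

To control large $u$, use (R) and Potter's bounds (Bingham, Goldie, and Teugels (1987), Theorem 1.5.6). They give $c>0$ such that, for large $n$,
$$\mu_{f_n}(5u/4,7u/4]\ge cu^{\beta/2},\qquad1\le u\le\delta_n/b_n .$$
Apply the first bound in (2.3) to $\tilde\gamma_n-f_n$. Use a bump function with values in $[0,1]$, supported in $(u,2u)$ and equal to 1 on $[5u/4,7u/4]$. By (6.2),
$$\mu_{\tilde\gamma_n}(u,2u]\ge cu^{\beta/2}-C\|Z_n\|u^{3/4-k}.$$
So beyond a random point that does not depend on $n$, the integrand of (6.8) is at most a constant times $u^{-1-\beta/2}$. By dominated convergence, $\hat b_n/b_n\to\Theta<\infty$. Moreover $\Theta>0$, since its integrand is positive.

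By (2.1), $\bar g_n=\int_1^2T_{u\hat b_n}\tilde g_n\,du$ on $[0,\hat b_n]$. The normalized error in the theorem therefore equals
$$\int_1^2(T_{u\hat b_n/b_n}\tilde\gamma_n)^{(j)}(0)\,du .$$
The integrand is bounded uniformly in $u$ and large $n$, by Lemma 2.1. It converges whenever $u\Theta$ is a continuity point of $\gamma^{(k-1)}$. This gives the stated limit.

For the lower bound, put
$$w_n(s)=\frac{m(b_n)(b_n-s)_+^{k-1}}{(k-1)!},\qquad g_{1,n}=\frac{g_0+w_n}{1+\int w_n}.$$
Then $\mu_{g_{1,n}}(0,t]\le m(t)+m(b_n)1\{t\ge b_n\}\le2m(t)$. The chi-square divergence of $g_{1,n}$ from $g_0$ is at most $\int w_n^2/g_0=O(1/n)$. Hence the law of the sample under $g_{1,n}$ is contiguous to its law under $g_0$.

Since $\int w_n=m(b_n)b_n^k/k!$, we have
$$|g_{1,n}^{(j)}(0)-g_0^{(j)}(0)|\sim\frac{m(b_n)\,b_n^{k-1-j}}{(k-1-j)!}\sim\frac{\sigma\,(nb_n^{2j+1})^{-1/2}}{(k-1-j)!}.$$
By contiguity, an estimator within $o_p((nb_n^{2j+1})^{-1/2})$ of $g_0^{(j)}(0)$ under $g_0$ remains so under $g_{1,n}$. It cannot then be equally close to $g_{1,n}^{(j)}(0)$. $\square$

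## References

Babii, A. and Kumar, R. (2023). Isotonic regression discontinuity designs. *J. Econometrics* **234**, 371–393.

Balabdaoui, F. (2007). Consistent estimation of a convex density at the origin. *Math. Methods Statist.* **16**, 77–95.

Balabdaoui, F., Jankowski, H., Pavlides, M., Seregin, A., and Wellner, J. A. (2011). On the Grenander estimator at zero. *Statist. Sinica* **21**, 873–899.

Balabdaoui, F. and Wellner, J. A. (2007). Estimation of a $k$-monotone density: limit distribution theory and the spline connection. *Ann. Statist.* **35**, 2536–2564.

Balabdaoui, F. and Wellner, J. A. (2010). Estimation of a $k$-monotone density: characterizations, consistency and minimax lower bounds. *Statist. Neerl.* **64**, 45–70.

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Chen, Y. and Wellner, J. A. (2016). On convex least squares estimation when the truth is linear. *Electron. J. Stat.* **10**, 171–209.

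Deng, H., Han, Q., and Sen, B. (2023). Inference for local parameters in convexity constrained models. *J. Amer. Statist. Assoc.* **118**. arXiv:2006.10264.

Dümbgen, L., Rufibach, K., and Wellner, J. A. (2007). Marshall's lemma for convex density estimation. *IMS Lecture Notes Monogr. Ser.* **55**, 101–107.

Gao, F. and Wellner, J. A. (2009). On the rate of convergence of the maximum likelihood estimator of a $k$-monotone density. *Sci. China Ser. A* **52**, 1525–1538.

Ghosal, P. and Sen, B. (2017). On univariate convex regression. *Sankhyā A* **79**, 215–253.

Groeneboom, P., Jongbloed, G., and Wellner, J. A. (2001a). A canonical process for estimation of convex functions: the "invelope" of integrated Brownian motion $+t^4$. *Ann. Statist.* **29**, 1620–1652.

Groeneboom, P., Jongbloed, G., and Wellner, J. A. (2001b). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.* **29**, 1653–1698.

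Hampel, F. R. (1987). Design, modelling and analysis of some biological datasets. In *Design, Data and Analysis, by Some Friends of Cuthbert Daniel* (C. L. Mallows, ed.). Wiley, New York.

Kulikov, V. N. and Lopuhaä, H. P. (2006). The behavior of the NPMLE of a decreasing density near the boundaries of the support. *Ann. Statist.* **34**, 742–768.

Lebair, T. M. and Shen, J. (2015). Uniform Lipschitz property of nonnegative derivative constrained B-splines and applications to shape constrained estimation. arXiv:1510.05314.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

Passenbrunner, M. and Shadrin, A. (2014). On almost everywhere convergence of orthogonal spline projections with arbitrary knots. *J. Approx. Theory* **180**, 77–89.

Picard, D. and Tribouley, K. (2000). Adaptive confidence interval for pointwise curve estimation. *Ann. Statist.* **28**, 298–335.

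Shadrin, A. (2001). The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture. *Acta Math.* **187**, 59–137.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley, New York.

Wang, X. and Shen, J. (2012). Uniform convergence and rate adaptive estimation of a convex function. arXiv:1205.0023.

Woodroofe, M. and Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statist. Sinica* **3**, 501–515.
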